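# The Sample Cost of Conditional Independence in Deep Generalized Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep generalized canonical correlation analysis extracts a latent factor that is common to several views. Karakasis and Sidiropoulos showed that this factor remains identifiable when the private components are only *conditionally* independent given it. We ask what this relaxation costs in samples. For $s$-smooth views, $s>1$, of intrinsic dimensions $d_1\le\dots\le d_K$, we prove that the minimax uniform error of the first encoder, from $M$ samples, is $M^{-s(s+1)/(d_1+sd_2)+o(1)}$. This is the same rate as under arbitrary dependence, for any number of views. For every individual model, it is also the exact order of the private information that smooth encoders can retain while agreeing on the whole training set. In contrast, one other view with an independent private component gives an exponent above $s/(2s+d_1)$, however large its dimension. We determine the exponent for every choice of which of the views $2,\dots,K$ have independent private components.

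**Index Terms**—Generalized Canonical Correlation Analysis, Conditional Independence, Minimax Estimation

## I. Introduction

Recording one phenomenon with several sensors can replace supervision, because whatever the recordings share is likely to be of interest. Canonical correlation analysis (CCA) [1] extracts this shared part with linear maps. Its deep extensions [2], [3] train one nonlinear encoder per view and ask the encoders to agree.

Identifiability theory explains why agreement works. Lyu et al. [4] proved that it reveals the common factor when the common and private components are independent. That assumption is often unrealistic: the style of a handwritten digit depends on the digit. Karakasis and Sidiropoulos [5] weakened it to conditional independence and retained identifiability. They also argued that samples are saved by not estimating the private components.

At the population level, then, the weaker assumption is free. In this work, we determine its price for finite samples. Under independence, the encoder of a low-dimensional view can be learned at a polynomial rate that survives arbitrarily many private dimensions in the other views. Under conditional independence, no method can achieve this, whether or not it estimates the private components. In terms of the minimax exponent, conditional independence is worth exactly as much as no independence assumption at all.

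## II. Background and Related Prior Work

### A. Identifiability of the Common Factor

The model of [5] has $K\ge2$ views
$$x^{(k)}=v_k(g,c^{(k)})\in\mathbb R^{D_k},\qquad g\in\mathbb R^F,\quad c^{(k)}\in\mathbb R^{L_k},\tag{1}$$
where the $c^{(k)}$ are conditionally independent given $g$ and each view determines $g$. The formulation in [5, Eq. (14)] minimizes a reconstruction error over whitened encoders $f_k$ that agree exactly. Under a condition on conditional means, its solutions satisfy $f_k(v_k(g,c))=\gamma(g)$ with $\gamma$ invertible [5, Theorem 1]. Dependence between content and style also appears in [6], and the relation to Gács–Körner common information is explained in [7].

### B. Finite Samples

Unrestricted encoders can agree on any finite sample while learning nothing [5]. The closest quantitative result is [4, Theorem 3], for two views with independent components and three bounded derivatives. With no model mismatch, it bounds the mean square of $\partial(f_k\circ v_k)/\partial c$ by $O((\mathfrak r_M+M^{-1/2})^{2/3})$, where $\mathfrak r_M$ is the Rademacher complexity of the encoder class. Han et al. [8] obtain subspace recovery from finite-dimensional features. We are not aware of a minimax rate for the model of [5].

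### C. Related Techniques

Aronow and Lopatto [9] and Dobriban et al. [10] estimate a regression variance under a rough design density by combining a coarse approximation with close pairs of samples. The lower bound in [9] uses priors with prescribed moments. We adapt both ideas. Here no response is observed, the data lie on an unknown manifold, and the least favorable laws must be conditionally independent with bounded densities. For the last requirement we hide a variable in the fine digits of $g$, following Shah and Peters [11]. Regressing one view on another is analyzed in [12], and our sampling lemma starts from the argument of [13].

## III. Proposed Framework

### A. Multiview Generative Models

Let $L_k\ge1$ and $d_k=F+L_k\le D_k$, and order the views so that $d_1\le\dots\le d_K$. Fix $s>1$ and a constant $B$, sufficiently large in terms of $s$, $K$ and the dimensions. The Hölder norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder seminorms of the highest ones.

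The class $\mathcal M_{\rm all}$ consists of the models (1) such that:

- **(A1)** $(g,c^{(1)},\dots,c^{(K)})$ has a density $p$ on the unit cube, with $1/B\le p\le B$.
- **(A2)** $\|v_k\|_{C^s}\le B$ and $|v_k(z)-v_k(z')|\ge|z-z'|/B$.
- **(A3)** $u_k(v_k(g,c))=g$ for some $u_k:\mathbb R^{D_k}\to\mathbb R^F$ with $\|u_k\|_{C^s}\le B$.

For $S\subseteq[K]$, the subclass $\mathcal M_S$ requires
$$p=p(g)\prod_{k\notin S}p(c^{(k)}\mid g)\prod_{k\in S}p(c^{(k)}).$$
Thus $\mathcal M_\emptyset$ is the conditionally independent model of [5], and $\mathcal M_{[K]}$ is the independent model of [4]. We observe $M$ i.i.d. tuples $(x_m^{(1)},\dots,x_m^{(K)})$.

The *leakage* of an encoder $f$ of view $k$ is
$$\operatorname{leak}_k(f)=\inf_\gamma\ \sup_{g,c}\,|f(v_k(g,c))-\gamma(g)|.$$
Its *error* $\operatorname{err}_k(f)$ is the same infimum, restricted to maps with $|\gamma(g)-\gamma(g')|\ge|g-g'|$. This restriction requires invertibility and fixes the scale, so we omit whitening. The minimax risk is
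$$\mathfrak R_k(\mathcal M)=\inf_{\hat f}\sup_{\mathcal M}\mathbb E\operatorname{err}_k(\hat f),$$
where the estimator may use the samples of all views.

### B. Main Results

For $d\ge d_1$, define
$$\rho_{\rm ci}(d)=\frac{s(s+1)}{d_1+sd},\qquad \rho_{\rm in}(d)=\frac{s(d+2s)}{d(d_1+2s)}.$$
These are the values of $\frac sd\big(1+\frac{d-d_1}{d_1+qs}\big)$ at $q=d$ and $q=2$. Since $d_1\ge2$,
$$s/d<\rho_{\rm ci}(d)<\rho_{\rm in}(d)<s/d_1\qquad(d>d_1).$$
Put $\rho_1=\rho_{\rm ci}(d_2)$ and $\rho_k=s/d_k$ for $k\ge2$. The sample version of the agreement constraint is
$$\mathcal V=\big\{(f_k)_{k}:\ \|f_k\|_{C^s}\le2B,\ \ f_k(x_m^{(k)})=f_1(x_m^{(1)})\ \text{for all }k,m\big\}.$$

**Theorem 1.** *For every model in $\mathcal M_{\rm all}$, every $k$ and every $\epsilon>0$, with probability tending to one,*
$$M^{-\rho_k-\epsilon}\le\sup_{f\in\mathcal V}\operatorname{leak}_k(f_k)\le M^{-\rho_k+\epsilon}.$$

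Agreement uses only the support of the distribution, so one might expect to do better by exploiting conditional independence. Our main result rules this out.

**Theorem 2.** *For every $K\ge2$ and every $k$,*
$$\mathfrak R_k(\mathcal M_\emptyset)=M^{-\rho_k+o(1)}\quad\text{and}\quad\mathfrak R_k(\mathcal M_{\rm all})=M^{-\rho_k+o(1)}.$$

Unconditional independence does help.

**Theorem 3.** *For every $S\subseteq\{2,\dots,K\}$, we have $\mathfrak R_1(\mathcal M_S)=M^{-\rho^S+o(1)}$, where*
$$\rho^S=\max\big(\{\rho_{\rm ci}(d_2)\}\cup\{\rho_{\rm in}(d_j):j\in S\}\big).$$
*For $k\ge2$, we still have $\mathfrak R_k(\mathcal M_S)=M^{-s/d_k+o(1)}$.*

The proofs are in the Appendix.

**Remark III.1.** Since $\mathcal M_{[K]}\subset\mathcal M_{\{2\}}$, the model of [5] is polynomially harder than that of [4] whenever $d_1<d_2$. As $d_2\to\infty$, $\rho_{\rm ci}(d_2)$ tends to zero, while $\rho_{\rm in}(d_2)$ stays above $s/(2s+d_1)$.

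**Remark III.2.** For $K=2$ and the Hölder ball with $s=3$, the bound of [4] is $M^{-\min(1/3,\,2/d_2)+o(1)}$. Inequality (4) below bounds the same squared derivative by $M^{-4/d_2+o(1)}$, uniformly and without independence.

### C. Proposed Estimators

*1) Selecting agreeing encoders.* Choose $\hat f\in\mathcal V$ to minimize
$$\mathcal J(f)=\sup_{f'\in\mathcal V}\ \inf_{\|w\|_{C^s}\le B'}\ \max_m\big|w(f_1(x_m^{(1)}))-f'_1(x_m^{(1)})\big|,$$
where $B'$ is a large constant. The decoder must reconstruct every other agreeing encoding, in the spirit of the Gács–Körner common part. No condition on conditional means is needed.

*2) Regressing on an independent view.* For $j\in S$, compute $\hat f$ on half of the sample, and set $Y_m=\hat f_j(x_m^{(j)})$ on the other half. Partition $\mathbb R^{D_1}$ into cubes $Q$ of side $h=M^{-\rho_{\rm in}(d_j)/s}$. Let $\Pi_Q$ restrict a data vector to the samples in $Q$ and project it orthogonally onto the evaluations of polynomials of degree below $\lceil s\rceil$. Choose
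$$\tilde f\in\arg\min_{\|f\|_{C^s}\le B'}\ \max_Q\big|\Pi_Q(Y_m-f(x_m^{(1)}))_m\big|.$$

Both outputs are multiplied by a fixed large constant. The minimizers exist by compactness and can be chosen measurably.

## IV. An Illustration

Take $s=2$ and $(d_1,d_2,d_3)=(2,20,100)$. The theorems give the following for the first encoder.

| Private components | Exponent | Samples for error $\delta$, up to $\delta^{o(1)}$ |
|---|---|---|
| Arbitrarily dependent | $1/7$ | $\delta^{-7}$ |
| Conditionally independent | $1/7$ | $\delta^{-7}$ |
| $S=\{3\}$ | $26/75$ | $\delta^{-75/26}$ |
| $S=\{2\}$ or $\{2,3\}$ | $2/5$ | $\delta^{-5/2}$ |

A 100-dimensional view with an independent private component is more useful here than a 20-dimensional view with a conditionally independent one.

## V. Conclusions

We determined the sample cost of recovering a common factor under conditional independence. Agreement already yields the best possible exponent in that model, and independent private components yield a better one.

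The lower bounds concern uniform error, and they use conditional densities with no smoothness bound in $g$. We do not determine the rates for mean-square error, for intermediate smoothness of these densities, or for patterns $S$ containing view 1. The estimators are not claimed to be computationally efficient.

## Appendix

Constants $C$ may depend on the class and on fixed small parameters, and $M$ is large. "With overwhelming probability" (w.o.p.) means with probability $1-O(M^{-A})$ for every $A$, uniformly over the class. Grid sides are rounded to reciprocals of integers.

We use standard composition, extension and Taylor estimates in $C^s$. In particular, on a unit cube,
$$\|\nabla E\|_\infty\le C\big(h^{-1}\|E\|_\infty+h^{s-1}\|E\|_{C^s}\big),\qquad 0<h\le1.\tag{2}$$
We also use the matrix Chernoff bound [14]. If $T$ is a sum of independent positive semidefinite $N\times N$ matrices of norm at most $r$, and $\mathbb ET=I$, then $\mathbb P(\|T-I\|\ge\tau)\le2Ne^{-\tau^2/(3r)}$ for $0\le\tau\le1$.

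### Proof of Theorem 1: Upper Bound

**Lemma 1.** *Let $\mathcal Z\subset[0,1]^{F+L+L'}$ be produced by finitely many independent trials, each giving at most one point, with total intensity $n$ times Lebesgue measure. Let $d=F+\max(L,L')$ and $0<\epsilon<1$. With probability $1-O(n^{-A})$ for every $A$, all functions $H=\varphi(g,c)-\psi(g,c')$ with $\|\varphi\|_{C^s},\|\psi\|_{C^s}\le1$ satisfy*
$$\|H\|_\infty\le C\max_{\mathcal Z}|H|+Cn^{-(1-\epsilon)s/d}.$$

*Proof.* Put $h=n^{-(1-\epsilon)/d}$. Let $W_1,W_2,W_0$ be the spaces of piecewise polynomials in $(g,c)$, $(g,c')$ and $g$, respectively, on grids of side $h$, with degree below $\lceil s\rceil$ in each variable. The $L^2$ projections onto $W_1$ and $W_2$ commute, and their product projects onto $W_0$. Hence $W=W_1+W_2$ has reproducing kernel $\kappa=\kappa_1+\kappa_2-\kappa_0$. Each $\kappa_i$ vanishes unless its arguments share a cell of its grid, and is bounded by $C$ divided by the cell volume.

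On $W$, define $Tq=n^{-1}\sum_{z\in\mathcal Z}\kappa(\cdot,z)q(z)$. Since $\kappa(z,z)\le Cn^{1-\epsilon}$, matrix Chernoff gives $\|T-I\|_{2\to2}\le n^{-\epsilon/3}$ with the stated probability. Likewise, every cell contains at most twice its expected number of points, so $\|Tq\|_\infty\le C\max_{\mathcal Z}|q|$.

With $N=\lceil3/\epsilon\rceil$, write
$$q=\sum_{i<N}(I-T)^iTq+(I-T)^Nq.$$
The sum has supremum norm at most $C\max_{\mathcal Z}|q|$. The last term has supremum norm at most $Cn^{1/2-N\epsilon/3}\|q\|_2\le\|q\|_\infty/2$. Thus $\|q\|_\infty\le C\max_{\mathcal Z}|q|$ on $W$. Finally, $H$ is uniformly within $Ch^s$ of $W$. ∎

For $f\in\mathcal V$, put $\gamma_f(g)=f_1(v_1(g,0))$ and $E_k=f_k\circ v_k-\gamma_f$. These functions are bounded in $C^s$, and $E_1(g,0)=0$.

Retain each latent sample with probability $1/(Bp)$, which gives uniform intensity $M/B$. The function $E_k-E_1$ vanishes on the sample. Applying Lemma 1 and then setting $c^{(1)}=0$ gives, w.o.p. and for all $f\in\mathcal V$,
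$$\|E_k\|_\infty+\|E_1\|_\infty\le CM^{-(1-\epsilon)s/d_k}\qquad(k\ge2).\tag{3}$$
By (2),
$$\|\nabla E_1\|_\infty+\|\nabla E_2\|_\infty\le CM^{-(1-\epsilon)(s-1)/d_2}.\tag{4}$$

It remains to improve (3) for $E_1$ when $d_1<d_2$. Thin only the first $\operatorname{Poisson}(M/2)$ terms of the i.i.d. sequence. The result is a homogeneous Poisson process that is w.o.p. contained in the sample.

Divide the $(g,c^{(2)})$-cube into cubes of side $r=M^{-\rho_1+(s-1)/d_2}\ll M^{-1/d_2}$. Whenever a cube contains exactly two points, order them at random as $m,l$ and record $(g_m,c_m^{(1)},c_l^{(1)})$. The cubes are independent trials, with uniform total intensity
$$n\asymp M^2r^{d_2}=M^{\rho_1d_1/s}.$$
Agreement at both points and (4) give
$$\begin{aligned}|E_1(g_m,c_m^{(1)})-E_1(g_m,c_l^{(1)})|&\le|E_2(g_m,c_m^{(2)})-E_2(g_l,c_l^{(2)})|\\&\quad+|E_1(g_l,c_l^{(1)})-E_1(g_m,c_l^{(1)})|\\&\le M^{-\rho_1+O(\epsilon)}.\end{aligned}$$
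Apply Lemma 1 to $E_1(g,c)-E_1(g,c')$, with $d=d_1$. Since $\epsilon$ is arbitrary, we obtain w.o.p.
$$\|f_k\circ v_k-\gamma_f\|_\infty\le M^{-\rho_k+\epsilon}\quad\text{for all }k\text{ and }f\in\mathcal V.\tag{5}$$
∎

### Proof of Theorem 1: Lower Bound

A *bump of width $\ell$* is a function $\beta=\ell^sa$, where $a(x)=a_0((x-x^0)/\ell)$. Here $a_0$ is a fixed smooth function supported in the unit ball, with $0\le a_0\le1/2$ and $a_0(0)>0$, scaled so that $\|\beta\|_{C^s}\le1$. The center $x^0$ is the image of the center of the latent cube. Adding $\beta e_1$ to $u_k$ creates leakage at least $a_0(0)\ell^s/2$, because the fiber through $x^0$ leaves the ball.

By (A1) and (A2), a ball of radius $r$ in view $k$ has probability at most $Cr^{d_k}$. A bump of width $M^{-(1+\epsilon)/d_k}$ therefore misses all samples with probability tending to one. This settles every case except $k=1$ with $d_1<d_2$.

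For that case we allow a general $S\subseteq\{2,\dots,K\}$, for later use. Theorem 1 needs only $S=\emptyset$. Fix $\epsilon'>0$ and take a bump in view 1 with $\ell^s=M^{-\rho^S-\epsilon'}$. For $j\ge2$, set
$$h_j=M^{-(1+\epsilon)/d_j},\qquad\sigma_j=M^{-\epsilon}h_j^s,\qquad t_j=M^\epsilon\ell^s/\sigma_j.$$
If $\epsilon$ is small enough, then $t_j\to0$ and
$$M\ell^{d_1}t_j^{d_j-\epsilon}\to0\quad(j\ge2),\qquad M\ell^{d_1+2s}\sigma_j^{-2}\to0\quad(j\in S).\tag{6}$$
Indeed, at $\epsilon=0$ the powers of $M$ are negative, because $\rho^S+\epsilon'$ exceeds $\rho_{\rm ci}(d_j)$ and $\rho_{\rm in}(d_j)$, respectively.

The *blocks* of view $j$ are the cubes $h_j(b+[-1,1]^{D_j})$, $b\in\mathbb Z^{D_j}$, with local coordinates $\zeta=(x/h_j-b)/2$. We write $m\in b$ if $x_m^{(j)}$ lies in block $b$. Let $\chi$ be smooth and supported in $[-1,1]^{D_j}$, with integer translates summing to one. Define
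$$\xi_{j,\theta}(x)=\sigma_j\sum_b\chi(x/h_j-b)\sum_\alpha\theta_{b\alpha}\zeta^\alpha.$$
For polynomials of bounded degree, $\|\xi_{j,\theta}\|_{C^s}\le CM^{-\epsilon}\|\theta\|_\infty$.

For $m\in b$, the polynomial
$$\Lambda_{bm}(\zeta)=\prod_{l\in b\setminus m}\Big(1+\frac{\langle\zeta-\zeta_m,\zeta_m-\zeta_l\rangle}{|\zeta_m-\zeta_l|^2}\Big)$$
equals one at $\zeta_m$ and zero at the other samples of the block. We identify it with its coefficient vector, whose $\ell^1$ norm is at most $\prod_lC|\zeta_m-\zeta_l|^{-1}$. For any numbers $y_m$,
$$\theta_b=\sigma_j^{-1}\sum_{m\in b}y_m\Lambda_{bm}\ \text{ for all }b\quad\Longrightarrow\quad\xi_{j,\theta}(x_m^{(j)})=y_m\ \text{ for all }m.\tag{7}$$
For $q<d_j$ and any constant $C_1$, independence and the bound on balls give
$$\mathbb E\Big[\prod_{l\in b\setminus m}C_1|\zeta_m-\zeta_l|^{-q}\ \Big|\ \text{sample }m\Big]\le(1+Ch_j^{d_j})^M\le2.\tag{8}$$

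Put $n=\lceil2/\epsilon\rceil$. Call the sample *good* if:

- every block holds at most $n$ points, and
- $\prod_{l\in b\setminus m}|\zeta_m-\zeta_l|>t_j$ whenever $|x_m^{(1)}-x^0|\le\ell$ and $b\ni m$ is a block of view $j$.

The first condition fails with probability $O(M^{1-n\epsilon})$. By (8) and Markov's inequality, the second fails with probability $O(\sum_jM\ell^{d_1}t_j^{d_j-\epsilon})$. So the sample is good with probability $1-o(1)$, uniformly over $\mathcal M_{\rm all}$.

On a good sample, (7) with $y_m=\beta(x_m^{(1)})$ gives $\|\theta\|_\infty\le CM^{-\epsilon}$. The encoders $u_1+\beta e_1$ and $u_j+\xi_{j,\theta}e_1$ then belong to $\mathcal V$, and the first has leakage of order $\ell^s$. ∎

### Proofs of Theorems 2 and 3: Upper Bounds

The estimators have bounded error, so it suffices to argue w.o.p.

By (5), the true encoders satisfy $\mathcal J(u)=o(1)$: for each $f'$, take $w$ to be an extension of $\gamma_{f'}$. Hence $\mathcal J(\hat f)=o(1)$. Taking $f'=u$ gives a decoder with $\max_m|w(\gamma_{\hat f}(g_m))-g_m|=o(1)$.

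The $g_m$ are $o(1)$-dense, so $w\circ\gamma_{\hat f}-\mathrm{id}$ is uniformly $o(1)$. It is bounded in $C^s$, so its derivative is $o(1)$ by (2). Since $w$ is Lipschitz,
$$|\gamma_{\hat f}(g)-\gamma_{\hat f}(g')|\ge|g-g'|/C.\tag{9}$$
Together with (5), this proves the upper bound of Theorem 2.

Now let $j\in S$ and $d_j>d_1$. Condition on the first half of the sample, and put
$$\gamma(g)=\int\hat f_j(v_j(g,c))\,p(c)\,dc.$$
Because $p(c)$ does not depend on $g$, the map $\gamma$ is bounded in $C^s$. It is within $\sigma=M^{-s/d_j+\epsilon}$ of $\gamma_{\hat f}$, so the argument for (9) applies to it as well. Extend $\gamma$ and put $f^*=\gamma\circ u_1$, which is feasible for the second estimator. Given view 1, the residuals $Y_m-f^*(x_m^{(1)})$ are independent, centered and bounded by $2\sigma$.

Each $\Pi_Q$ has bounded rank, so by Hoeffding's inequality the objective at $f^*$ is at most $\sigma M^\epsilon$. Thus $E=\tilde f-f^*$ satisfies $|\Pi_QE|\le2\sigma M^\epsilon$ for all $Q$. The quantity $Mh^{d_1}$ grows polynomially, so every $Q$ holds at most $CMh^{d_1}$ points. Taylor's theorem now gives
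$$\sum_{m:\,x_m^{(1)}\in Q}|E(x_m^{(1)})|^2\le C\big(\sigma^2M^{2\epsilon}+Mh^{d_1+2s}\big).$$

The image of a latent cube of side $h$ meets $O(1)$ cubes $Q$. By thinning and matrix Chernoff, the samples $z_m$ in each latent cube satisfy $\sum_mq(z_m)^2\ge Mh^{d_1}\|q\|_\infty^2/C$ for all polynomials $q$ of degree below $\lceil s\rceil$ on that cube. Applying this to Taylor polynomials of $E\circ v_1$ gives
$$\|E\circ v_1\|_\infty\le C\big(\sigma M^\epsilon(Mh^{d_1})^{-1/2}+h^s\big)\le CM^{-\rho_{\rm in}(d_j)+2\epsilon}.$$
Using the estimator with the largest exponent proves the upper bound of Theorem 3. ∎

### A Random Density That Imitates a Shift

The minimax lower bound needs a random density whose moments cancel the effect of the interpolant (7).

Let $\mathbb T=[0,\frac12]\times[-\frac12,\frac12]^d$. Let $\mathcal B$ be the Banach algebra of functions $q(a,\zeta)=\sum_{i\ge0}a^iq_i(\zeta)$ on $\mathbb T$, with continuous $q_i$ and finite norm $\|q\|=\sum_i\|q_i\|_\infty$. Put $\mathcal P=\{p\in\mathcal B:\|p-1\|\le\eta\}$, where $(1+\eta)^{3^d}=9/8$.

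A *configuration* is a list of at most $n$ points of $\mathbb T$, possibly empty. Let $\mathcal A$ consist of the symmetric functions $G$ of a configuration that have, on each $\mathbb T^k$, a representation
$$G=\sum_r\lambda_r\,q_{r1}\otimes\dots\otimes q_{rk},\qquad\|q_{ri}\|\le1,\quad\sum_r|\lambda_r|<\infty.$$
The norm $\max_k\inf\sum_r|\lambda_r|$ makes $\mathcal A$ a Banach algebra and dominates the supremum norm. For $p\in\mathcal P$, write $[p](X)=\prod_{x\in X}p(x)$. Then $\|[p]\|\le2^n$.

**Lemma 2.** *Let $\Delta\in\mathcal A^N$ vanish on the empty configuration, and let $R\ge1$. Suppose $R\sum_i\|\Delta_i\|$ is below a constant depending only on $n$ and $d$. Then there are probability measures $\mu$ and $\mu_\theta$, $\theta\in[-R,R]^N$, on one countable subset of $\mathcal P$, with weights continuous in $\theta$, such that*
$$\sum_p\mu_\theta(p)[p]=e^{\langle\theta,\Delta\rangle-|\Delta|^2/2}\sum_p\mu(p)[p].$$

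*Proof.* We first show that every $G\in\mathcal A$ equals $\sum_p\nu(p)[p]$ for a countably supported signed measure $\nu$ on $\mathcal P$ with $\|\nu\|\le C\|G\|$. By polarization, it suffices to treat the function equal to $q^{\otimes k}$ on $\mathbb T^k$ and zero on configurations of other sizes, where $\|q\|\le1$. This function is the coefficient of $y^0z^k$ in the polynomial $[y+zq]$ of two real variables. By interpolation, that coefficient is a fixed linear combination of the values on an $(n+1)\times(n+1)$ grid in $\{|y-1|,|z|\le\eta/2\}$. On this grid, $y+zq\in\mathcal P$.

Next, expand
$$e^{\langle\theta,\Delta\rangle-|\Delta|^2/2}=1+\sum_\alpha(\theta/R)^\alpha G_\alpha.$$
With $x=R\sum_i\|\Delta_i\|$, we have $\sum_\alpha\|G_\alpha\|\le e^{x+x^2/2}-1$. Let $\nu_{\alpha,p}$ represent $G_\alpha[p]$, and put $\mathsf K(p,\cdot)=\sum_\alpha|\nu_{\alpha,p}|$. For small $x$, this kernel has mass at most $1/2$. Define
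$$\mu=\sum_{i\ge0}\mathsf K^i(1,\cdot),\qquad\mu_\theta=\mu+\sum_{p,\alpha}\mu(p)(\theta/R)^\alpha\nu_{\alpha,p}.$$
The measure $\mu$ is finite and countably supported, and $|\mu_\theta-\mu|\le\mu\mathsf K\le\mu$. Hence $\mu_\theta\ge0$, and the identity holds by construction. At the empty configuration, it says that all these measures have the same mass. Divide by that mass. ∎

We apply the lemma in view $j$, with $d=d_j$, to a truncated version of (7). Take a smooth $\phi$, supported in $\{\sqrt d/2\le|z|\le2\sqrt d\}$, with $\sum_{i\ge0}\phi(2^iz)=1$ for $0<|z|\le\sqrt d$. For a configuration $X=((a_m,\zeta_m))_m$, define
$$\Delta(X)=\frac{\ell^s}{\sigma_j}\sum_ma_m\Lambda_m\sum_{(i_l)}\ \prod_{l\ne m}\phi\big(2^{i_l}(\zeta_m-\zeta_l)\big).\tag{10}$$
Here $\Lambda_m$ is the interpolation polynomial of $X$, and the inner sum runs over $i_l\ge0$ with $2^{\sum i_l}\le(2\sqrt d)^n/t_j$. The inner sum equals one when $\prod_{l\ne m}|\zeta_m-\zeta_l|>t_j$. It vanishes near coincidences $\zeta_m=\zeta_l$, so $\Delta$ is smooth.

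For a fixed smooth, compactly supported $\psi$, the Fourier coefficients of $\psi(2^i\cdot)$ on a fixed large torus have $\ell^1$ norm bounded uniformly in $i\ge0$, because $\hat\psi$ decays rapidly. Hence $\psi(2^i(\zeta_m-\zeta_l))$ is a sum of products of bounded functions of $\zeta_m$ and $\zeta_l$, with total weight $O(1)$.

Apply this to $\phi(z)$ and $\phi(z)z/|z|^2$. The factor of $\Lambda_m$ indexed by $l$, multiplied by its cutoff, then has weight $O(2^{i_l})$. There are $O(\log^nM)$ tuples $(i_l)$, so
$$\sum_i\|\Delta_i\|\le C\frac{\ell^s}{\sigma_jt_j}\log^nM=CM^{-\epsilon}\log^nM.\tag{11}$$
Thus Lemma 2 applies with $R=\log M$.

### Proofs of Theorems 2 and 3: Lower Bounds

It suffices to treat $\mathcal M_S$. By padding with zeros, we may take $D_k=d_k$. All mixing maps below are diffeomorphisms that are bounded in $C^s$ on the cube and have derivative close to the identity. They satisfy (A2) and (A3) for large $B$, after cutting off $u_k$ away from the cube.

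Suppose two models have encoders $u_k^0$ and $u_k^1$, and two points of their common support satisfy $u_k^0(x)=u_k^0(x')$. The definition of the error gives, for every $f$,
$$\operatorname{err}^0_k(f)+\operatorname{err}^1_k(f)\ge\tfrac12|u_k^1(x)-u_k^1(x')|.\tag{12}$$
By Le Cam's argument, the risk is at least a constant times the right side if two priors, with these respective encoders, give data laws at total variation distance $o(1)$.

Take uniform latent variables and $v_k(z)=z$ or $v_k(z)=z+\beta(z)e_1$, with a bump of width $M^{-(1+\epsilon)/d_k}$. The data coincide unless a sample hits the bump, so the exponent is at most $s/d_k$. It remains to treat $k=1$ with $d_1<d_2$, for which we use the parameters in (6).

**Step 1: The models.** Let $J=\{2,\dots,K\}\setminus S$. We first construct the views in $\{1\}\cup J$. Split the coordinates as $g=(g_*,g')$ and $x^{(k)}=(y_k,g',c^{(k)})$, with $g_*$ and $y_k$ scalar. Under hypothesis $\omega\in\{0,1\}$, let
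$$g_*=y_1+\omega\beta(x^{(1)})=y_j+\xi_{j,\theta}(x^{(j)})\qquad(j\in J).$$
We use the finitely many blocks meeting $[-1,2]^{d_j}$, polynomials of degree at most $n$, and $\|\theta\|_\infty\le R$. These equations define the encoders and, by inversion, the mixing maps. Taking $x=x^0$ and $x'$ outside the bump makes the right side of (12) of order $\ell^s$.

An observation $\mathsf x=(x^{(1)},(y_j,c^{(j)})_{j\in J})$ satisfies the constraints
$$\Phi_j^{\omega,\theta}(\mathsf x):=y_j+\xi_{j,\theta}(x^{(j)})-y_1-\omega\beta(x^{(1)})=0.$$
Let $\lambda_{\omega,\theta}=\prod_j\delta(\Phi_j^{\omega,\theta})\,d\mathsf x$, with $x^{(1)}$ and $c^{(j)}$ in their open unit cubes and $y_j\in(-1,2)$. This denotes the weak limit obtained by replacing the Dirac mass with smooth approximations. In latent coordinates, its density is $\prod_k(\partial g_*/\partial y_k)^{-1}$. The $k$th factor depends only on view $k$ and lies in $[1/2,2]$.

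Give each block $b$ a function $p_b\in\mathcal P$, evaluated at $(a(x^{(1)}),\zeta)$. The law of one observation is
$$Z^{-1}\prod_{b\ni\mathsf x}p_b(\mathsf x)\ \lambda_{\omega,\theta}(d\mathsf x),\tag{13}$$
where the product runs over the blocks of all views in $J$, and $Z$ normalizes. A point lies in at most $3^{d_j}$ blocks of view $j$, so (A1) holds. Conditional independence is arranged in Step 5.

**Step 2: The priors.** Let $\pi$ denote the standard Gaussian density. Put $\mu^0_\theta=\mu$ and $\mu^1_\theta=\mu_\theta$, using Lemma 2 and (10) in each view. Under hypothesis $\omega$, give the parameters the prior proportional to
$$Z^M\prod_b\pi(\theta_b)\,\mathbf 1\{\|\theta_b\|_\infty\le R\}\,\mu^\omega_{\theta_b}(p_b).$$

Changing the parameters of one block changes the latent density, before normalization, only on a set of volume $O(h_j^{d_j})$. Since $Mh_j^{d_j}\to0$, this changes $Z^M$ by a factor of at most two. The prior marginal of $\theta_b$ is therefore at most twice a truncated Gaussian law. There are $O(M^{1+\epsilon})$ blocks, so $\|\theta\|_\infty<R-2$ with prior probability $1-o(1)$.

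**Step 3: The data laws agree.** Let $X$ be the whole sample, $X_b$ its configuration in block $b$, and $\Delta(X)=(\Delta(X_b))_b$. The factor $Z^M$ cancels the normalization in (13). Sum over the $p_b$ and use Lemma 2. On good samples, the joint law of $(X,\theta)$ is proportional to
$$W(X)\ \pi\big(\theta-\omega\Delta(X)\big)\ \mathbf 1\{\|\theta\|_\infty\le R\}\prod_{m,j}\delta\big(\Phi_j^{\omega,\theta}(\mathsf x_m)\big)\,dX\,d\theta,\tag{14}$$
where $W(X)=\prod_b\sum_p\mu(p)[p](X_b)$ does not depend on $\omega$.

Discard the null event that a point lies on a block boundary. The good samples then form an open set, on which $\Delta(X)$ is smooth. On this set, (7) and (10) give $\xi_{j,\Delta(X)}(x_m^{(j)})=\beta(x_m^{(1)})$, and hence
$$\Phi_j^{1,\theta+\Delta(X)}(\mathsf x_m)=\Phi_j^{0,\theta}(\mathsf x_m).$$
This identity holds off the constraint set too, so it also holds inside the smooth approximations of $\delta$.

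The map $(X,\theta)\mapsto(X,\theta+\Delta(X))$ preserves Lebesgue measure. It therefore carries the measure (14) for $\omega=0$, restricted to
$$U_0=\{X\text{ good},\ \|\theta\|_\infty<R-1\},$$
exactly onto the measure for $\omega=1$, restricted to the image $U_1$. The map fixes $X$, so the data laws conditioned on $U_0$ and on $U_1$ are equal.

By (11), $U_1$ contains $\{X\text{ good},\ \|\theta\|_\infty<R-2\}$. Both events thus have probability $1-o(1)$, and the data laws are at total variation distance $o(1)$.

**Step 4: The views in $S$.** For $j\in S$, take $c^{(j)}$ uniform and independent, and let $v_j(z)=z+\xi_{j,\theta}(z)e_1$. Here the coefficients $\theta_{b\alpha}$, of all degrees, are independent standard Gaussians, independent of the earlier parameters. The local coordinates are at most $1/2$ in absolute value, so $\|\xi_{j,\theta}\|_{C^s}\le M^{-\epsilon}\log M$ with probability $1-o(1)$. Conditioning on this event costs $o(1)$ in total variation, so we may compute without it.

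Given view 1 and $\omega$, these views are independent of each other and of the rest. It suffices to show that their conditional laws under the two hypotheses are close on average.

Let $\omega$ range over $[0,1]$ in $g_*=y_1+\omega\beta(x^{(1)})$, and condition on view 1 and the $c_m^{(j)}$. The first coordinates of view $j$ form a Gaussian vector with mean $(g_{*,m})_m$ and covariance $\Sigma=AA^T$. Here $A\theta=(\xi_{j,\theta}(z_m))_m$ and $z_m=(g_m,c_m^{(j)})$. The $c_m^{(j)}$ are almost surely distinct, so (7) makes $\Sigma$ invertible for all $\omega$. By (7) and Cauchy–Schwarz within each block,
$$y^T\Sigma^{-1}y=\min_{A\theta=y}|\theta|^2\le\sigma_j^{-2}\sum_m\kappa_my_m^2,\qquad\kappa_m=\sum_{b\ni m}\ \prod_{l\in b\setminus m}\frac{C}{|\zeta_m-\zeta_l|^2},$$
where the blocks now refer to the points $z_m$. Given the model and $\omega$, these points are i.i.d. with bounded density. Since $d_j\ge3$, (8) gives $\mathbb E[\kappa_m\mid\text{sample }m]\le C$.

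The derivative of the mean in $\omega$ is $\boldsymbol\beta=(\beta(x_m^{(1)}))_m$. Row $m$ of $\dot A$ has norm at most $C\beta_m\sigma_j/h_j\le\beta_m$. The Fisher information therefore satisfies
$$\begin{aligned}I(\omega)&=\boldsymbol\beta^T\Sigma^{-1}\boldsymbol\beta+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{\rm F}^2\\&\le\boldsymbol\beta^T\Sigma^{-1}\boldsymbol\beta+2\|\Sigma^{-1/2}\dot A\|_{\rm F}^2\le3\sigma_j^{-2}\sum_m\kappa_m\beta_m^2.\end{aligned}$$
Hence $\mathbb EI(\omega)\le CM\ell^{d_1+2s}\sigma_j^{-2}\to0$ by (6). The conditional total variation distance is at most $\frac12\int_0^1\sqrt{I(\omega)}\,d\omega$, whose expectation tends to zero.

**Step 5: Restoring conditional independence.** Fix a model from either prior. For $j\in J$, the product of the $p_b$ over the blocks of view $j$ has the form $1+\sum_ia^iq_i(x^{(j)})$. By the choice of $\eta$, $|q_i|\le1/8$. Draw $i\ge0$ with probability $2^{-i-1}$, and draw an independent uniform sign $\varsigma$. Then
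$$1+\sum_ia^iq_i(x^{(j)})=\mathbb E\Big[\big(1+\tfrac\varsigma2(2a)^i\big)\big(1+4\varsigma q_i(x^{(j)})\big)\Big].$$
The first factor depends only on view 1 and the second only on view $j$. Both lie in $[1/2,3/2]$.

Let $\varpi$ collect independent such draws for $j\in J$. The unnormalized latent density in (13) is then $\mathbb E_\varpi p^\varpi$, where
$$p^\varpi=\prod_{k\notin S}p_k^\varpi(g,c^{(k)})$$
is bounded above and below by positive constants depending only on $K$.

Divide the $g_*$-axis into $N$ equal intervals and assign an independent copy of $\varpi$ to each. Every realization of the density $p^{\varpi(g_*)}/Z_N$, where $Z_N$ normalizes, defines a model in $\mathcal M_S$.

Let $N\to\infty$ with $M$ fixed. By the law of large numbers, $Z_N\to Z$ in probability. Almost every latent sample eventually occupies $M$ distinct intervals, so its averaged likelihood converges to the likelihood under the original density. Scheffé's lemma gives convergence in total variation, and dominated convergence preserves this after integration over the priors.

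The mixing maps have not changed. We thus obtain two priors on $\mathcal M_S$ whose data laws are at distance $o(1)$ and whose first encoders are separated as in (12). Therefore
$$\mathfrak R_1(\mathcal M_S)\ge M^{-\rho^S-\epsilon'}/C$$
for every $\epsilon'>0$. This proves Theorem 3, and the case $S=\emptyset$ proves Theorem 2. ∎
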